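\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\M}{\mathcal{M}}
\newcommand{\tm}{\mathcal{TM}}
\newcommand{\tmx}{\mathcal{T}_x\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bO}{\mathbf{O}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\hP}{\widehat{\mathbf{P}}}
\newcommand{\bphi}{\boldsymbol{\phi}}
\newcommand{\bPsi}{\boldsymbol{\Psi}}
\newcommand{\samp}{\boldsymbol{\Omega}_n}
\newcommand{\ts}{\widetilde{\sigma}}
\DeclareMathOperator{\ndeg}{ndeg}
\DeclareMathOperator{\tr}{tr}
\theoremstyle{definition}
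\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\title{Convergence of Tangent Bundle Neural Networks:\\ from Local Averages to Deep Architectures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Battiloro, Wang, Riess, Di Lorenzo, and Ribeiro that a tangent bundle neural network (TNN) is the limit of its discretizations on cellular sheaves built from random samples. The original proof rests on the spectral convergence theorem of Singer and Wu. Ours uses no convergence of eigenvalues or eigenvectors, and it imports no result on discrete Laplacians, local PCA, or approximate parallel transport. One estimate for local averages and a closed formula for the alignment matrices show that the Sheaf Laplacian is consistent on smooth vector fields. A divided difference and a density argument then carry consistency over to filters and networks. The proof also removes the lowpass hypothesis, covers all square-integrable signals, and gives an explicit sequence of scales.
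\end{abstract}

\begin{IEEEkeywords}
Tangent Bundle Neural Networks, Connection Laplacian, Cellular Sheaves, Local PCA, Transferability
\end{IEEEkeywords}

\section{Introduction}
Convolutional architectures can be defined on any domain that carries a Laplacian, by taking filters to be functions of that operator. For vector fields on a manifold, such as the wind on the surface of the Earth, the natural operator is the Connection Laplacian. The resulting architectures are the Tangent Bundle Neural Networks (TNNs) of Battiloro \emph{et al.} \cite{tnn}. In applications the manifold is known only through a point cloud. Its tangent spaces, its parallel transport, and its Laplacian must therefore all be estimated, and the network runs on the cellular sheaf formed by these estimates. The main result of \cite{tnn}, Theorem 1 there, states that the discrete network converges to the continuous one as the point cloud grows. In this work we derive that theorem from textbook facts.

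\subsection{Related Works}
The sheaf comes from the Vector Diffusion Maps of Singer and Wu \cite{vdm}. They proved pointwise convergence of its Laplacian through asymptotic expansions of local PCA, of the alignment step, and of the kernel averages. They later proved convergence of its eigenvalues and eigenvectors \cite{spectral}, using in addition Glivenko--Cantelli classes and the heat kernel. The proof in \cite{tnn} starts from this spectral theorem. It expands each filter in the two eigenbases, compares the expansions term by term, and controls the tails with a lowpass hypothesis. The preliminary version \cite{icassp} assumes bandlimited signals instead, as do the scalar results in \cite{mnn,chew}. Recently, Tandon \emph{et al.} \cite{hilb} obtained convergence of Laplacians and networks on Hilbert bundles by extending the approach of \cite{belkin}. Their sheaf is built from the true fibers, geodesic distances, and parallel transports, so it differs from the estimated sheaf considered here.

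The work closest to ours in method is that of Levie \emph{et al.} \cite{levie}, whose transferability inequality bounds the discretization error of a Lipschitz filter by that of the Laplacian. Our identity \eqref{eq:divided} is a form of their idea. The passage from a dense set to all signals is the classical principle that consistency and stability imply convergence \cite{lax}. Bias--variance estimates for kernel averages are standard in manifold learning \cite{belkin,ting}. The expression \eqref{eq:T} comes from the theory of pairs of projections of Sz.-Nagy and Kato \cite[Ch.~I]{kato}, and the nearest-projection argument we use for PCA is folklore. Finally, Propositions \ref{prop:pca} and \ref{prop:cons} are coarser versions of results in \cite{vdm}. What we add to them is a short derivation.

\subsection{Contributions}
We simplify both the argument of \cite{tnn} and the theory on which it rests.
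\begin{itemize}
\item \emph{Spectral convergence is not needed.} A sampled eigenvector field nearly solves the discrete eigenvalue equation, and this already determines how a filter acts on it. No eigenspaces are matched and no series of errors is summed.
\item \emph{One concentration estimate suffices.} It handles the PCA covariances, the degrees, and the Laplacian.
\item \emph{Parallel transport is never expanded.} The alignment matrices are an explicit smooth function of two projections. Differentiating this function twice gives the second covariant derivative.
\end{itemize}
The statement obtained is stronger than the original one. In particular, it applies to the finite impulse response filters implemented in \cite{tnn}, which in general are not lowpass. We also restore a kernel constant that is missing from the Sheaf Laplacian as printed in \cite{tnn}, and without which the theorem is false (Remark \ref{rem:c}).

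\subsection{Paper Outline}
Sections \ref{sec:prelim} and \ref{sec:filters} fix the continuous setting. Section \ref{sec:disc} describes the discretization and states the theorem, and Section \ref{sec:concl} concludes. The proof is in the Appendix. The Supplemental Materials justify two conventions in the statement and play no role in the proof.

\begin{table}[h]
\centering
\begin{tabular}{|c|c|}
\hline
Projection onto $\tmx$ & $\bP_x$\\ \hline
Estimated basis and projection at $x_i$ & $\bO_i$, \ $\hP_i=\bO_i\bO_i^T$\\ \hline
Graph radius and PCA radius & $r=\sqrt{\epsilon_n}$, \ $\rho=\sqrt{\epsilon_{\mathrm{PCA}}}$\\ \hline
Euclidean norm & $|\cdot|$\\ \hline
Operator and Hilbert--Schmidt norms & $\|\cdot\|_2$, \ $\|\cdot\|_{HS}$\\ \hline
Continuous and discrete signal norms & $\|\cdot\|$, \ $\|\cdot\|_n$\\ \hline
\end{tabular}
\caption{Notation}
\end{table}

\section{Preliminary Definitions}\label{sec:prelim}
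\subsection{Manifolds and Tangent Bundles}
Let $\M\subset\R^p$ be a compact smooth submanifold without boundary, of dimension $d\ge1$ and volume $V$. Let $\mu$ be its uniform probability measure. We regard each tangent space $\tmx$ as a subspace of $\R^p$, with orthogonal projection $\bP_x$.

We use two standard facts on normal coordinates \cite{lee}, both uniform in $x$ by compactness. First, for small $s$, every $y\in\M$ with $|y-x|\le s$ equals $\exp_x(u)$ for a unique $u\in\tmx$ with $|u|\le2s$. Second, for $y=\exp_x(u)$,
\begin{equation}\label{eq:normal}
\begin{gathered}
y-x=u+O(|u|^2),\qquad |y-x|=|u|+O(|u|^3),\\
V\,\mathrm{d}\mu(y)=\big(1+O(|u|^2)\big)\,\mathrm{d}u.
\end{gathered}
\end{equation}
The error in $|y-x|$ is cubic because the acceleration of a geodesic is orthogonal to its velocity.

\subsection{Tangent Bundle Signals}
\begin{definition}[Tangent Bundle Signal]
A signal is a measurable map $\F:\M\to\R^p$ such that $\F(x)\in\tmx$ for all $x$ and $\|\F\|^2=\int_\M|\F|^2\,\mathrm{d}\mu<\infty$.
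\end{definition}
The continuous vector fields considered in \cite{tnn} are a special case.

\section{Tangent Bundle Convolutional Filters}\label{sec:filters}
\subsection{Connection Laplacian}
The covariant derivative of a smooth field along a curve is the tangential part of its ordinary derivative \cite{lee}. Hence, if primes denote derivatives along the geodesic $t\mapsto\exp_x(tv)$, the second covariant derivative is
\begin{equation}\label{eq:hess}
\nabla^2_{v,v}\F(x)=\bP(\bP\F')'\big|_{t=0}.
\end{equation}
The Connection Laplacian $\Delta\F(x)$ is the trace of this quadratic form in $v$. By the spectral theorem for self-adjoint elliptic operators \cite[Ch.~III, \S5]{spin}, the space of signals has an orthonormal basis of smooth fields $\bphi_m$ with $\Delta\bphi_m=-\lambda_m\bphi_m$ and $\lambda_m\ge0$.

\subsection{Filters and Neural Networks}
\begin{definition}[Tangent Bundle Filter]
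The filter with bounded frequency response $\hat h:[0,\infty)\to\R$ is
\begin{equation}
\h(\Delta)\F=\sum_m\hat h(\lambda_m)\langle\F,\bphi_m\rangle\bphi_m.
\end{equation}
It is non-amplifying if $|\hat h|\le1$.
\end{definition}
The convolution $\int_0^\infty\widetilde h(t)e^{t\Delta}\,\mathrm{d}t$ of \cite{tnn} is the case in which $\hat h$ is the Laplace transform of $\widetilde h$. A Lipschitz response given on $(0,\infty)$ is extended to $0$ by continuity.

\begin{definition}[Tangent Bundle Neural Network]
Given a Lipschitz map $\ts:\R^p\to\R^p$, set $\sigma(\F)(x)=\bP_x\ts(\F(x))$. A TNN with filter set $\mathcal H$ and inputs $\F=\{\F_0^q\}_{q=1}^{F_0}$ consists of the layers
\begin{equation}\label{eq:layer}
\F_{l+1}^u=\sigma\Bigg(\sum_{q=1}^{F_l}\h_l^{u,q}(\Delta)\F_l^q\Bigg),\quad u=1,\dots,F_{l+1},
\end{equation}
for $0\le l<L$. Its outputs are $\bPsi_u(\mathcal H,\Delta,\F)=\F_L^u$.
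\end{definition}
In \cite{tnn}, $\ts$ is required to be differential-preserving, i.e., to map each tangent space into itself. The factor $\bP_x$ then has no effect. Keeping it allows us to drop this requirement.

\section{Discretization in Space and Time}\label{sec:disc}
\subsection{Discretization in the Space Domain}
We recall the construction of \cite{vdm,tnn}. By a \emph{kernel} we mean a function on $[0,\infty)$ that is Lipschitz on $[0,1]$, positive on $[0,1)$, and zero beyond $1$. Fix a graph kernel $k$ and a PCA kernel $K$. The choices $k(t)=e^{\pm t}$ and $k(t)=e^{-t^2}$ on $[0,1]$ are allowed, as are the PCA kernels of \cite{tnn}. Let $x_1,\dots,x_n$ be i.i.d.\ with law $\mu$. Take two scales depending on $n$, written $\epsilon_n=r^2$ and $\epsilon_{\mathrm{PCA}}=\rho^2$.

\begin{definition}[Local PCA and Alignment]
The columns of $\bO_i\in\R^{p\times d}$ are orthonormal eigenvectors for the $d$ largest eigenvalues of
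\begin{equation}
\mathbf R_i=\sum_jK\Big(\frac{|x_j-x_i|}{\rho}\Big)(x_j-x_i)(x_j-x_i)^T,
\end{equation}
and $\hP_i=\bO_i\bO_i^T$. The alignment $\bO_{i,j}=\bO_{j,i}^T$ is an orthogonal matrix nearest to $\bA=\bO_i^T\bO_j$ in $\|\cdot\|_{HS}$. It is obtained by replacing the singular values of $\bA$ with ones, so it equals $\bA(\bA^T\bA)^{-1/2}$ when $\bA$ is invertible. Ties are broken in any measurable way.
\end{definition}

\begin{definition}[Sheaf Laplacian]
Set $w_{i,j}=k(|x_j-x_i|/r)$ and $\deg(i)=\sum_jw_{i,j}$, and let
\[
s_{i,j}=\frac{w_{i,j}}{\deg(i)\deg(j)},\qquad \ndeg(i)=\sum_js_{i,j}.
\]
Let $\bS$ have blocks $s_{i,j}\bO_{i,j}$, and let $\bD$ be block diagonal with blocks $\ndeg(i)\bI_d$. The normalized Sheaf Laplacian is
\begin{equation}\label{eq:lap}
\Delta_n=\frac{\bD^{-1}\bS-\bI}{c\,\epsilon_n},\qquad c=\frac{m_2}{2d\,m_0},
\end{equation}
where $m_a=\int_{\R^d}|v|^ak(|v|)\,\mathrm{d}v$.
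\end{definition}

A sheaf signal is a vector $\f=(\f(i))_{i=1}^n$ with $\f(i)\in\R^d$. Its norm is given by $\|\f\|_n^2=\frac1n\sum_i|\f(i)|^2$. The identity
\[
\f^T(\bD-\bS)\f=\frac12\sum_{i,j}s_{i,j}|\f(i)-\bO_{i,j}\f(j)|^2
\]
shows that the symmetric matrix $\mathbf B=-\bD^{1/2}\Delta_n\bD^{-1/2}$ is positive semidefinite. Every function $g$ on $[0,\infty)$ can therefore be applied to $-\Delta_n$, with
\begin{equation}\label{eq:calc}
g(-\Delta_n)=\bD^{-1/2}g(\mathbf B)\bD^{1/2}.
\end{equation}
The discrete filter is $\h(\Delta_n)=\hat h(-\Delta_n)$. The sampling operator and the discrete non-linearity are
\begin{equation}\label{eq:samp}
(\samp\F)(i)=\bO_i^T\F(x_i),\quad \sigma(\f)(i)=\bO_i^T\ts\big(\bO_i\f(i)\big).
\end{equation}
Using these objects in \eqref{eq:layer} gives the discretized network $\bPsi_u(\mathcal H,\Delta_n,\samp\F)$.

\begin{definition}[Admissible Scales]
Let $\delta(s)=\sqrt{\log n/(ns^d)}$ and $\eta_n=\rho+\delta(\rho)$. The scales are admissible if
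\begin{equation}\label{eq:adm}
\epsilon_n\to0\qquad\text{and}\qquad\eta_n/\epsilon_n\to0.
\end{equation}
\end{definition}
For any PCA scale with $\rho\to0$ and $n\rho^d/\log n\to\infty$, the choice $\epsilon_n=\sqrt{\eta_n}$ is admissible. For the PCA scale $\epsilon_{\mathrm{PCA}}=n^{-2/(d+2)}$ of \cite{vdm}, one can also take $\epsilon_n=n^{-1/(d+3)}$.

\begin{theorem}\label{thm}
Suppose that the frequency responses in $\mathcal H$ are non-amplifying and Lipschitz, and that $\ts$ is $1$-Lipschitz. Then, for all admissible scales, all input signals $\F$, and each $u=1,\dots,F_L$,
\begin{equation}\label{eq:main}
\big\|\bPsi_u(\mathcal H,\Delta_n,\samp\F)-\samp\bPsi_u(\mathcal H,\Delta,\F)\big\|_n\to0
\end{equation}
in probability as $n\to\infty$.
\end{theorem}
\begin{proof}
See the Appendix.
\end{proof}

The hypotheses are A1 and A3 of \cite[Theorem 1]{tnn}. That theorem further assumes lowpass filters (A2), and it asserts \eqref{eq:main} for some sequence $\epsilon_n\to0$. Its upper bound on $\epsilon_n$, a positive constant depending on $\M$, is met by changing finitely many terms. Two conventions deserve a comment.

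\begin{remark}[Normalization]\label{rem:c}
The usual kernel constant $c$ is omitted from the Sheaf Laplacian printed in \cite{tnn}, which is thus $c\Delta_n$. Applying Theorem \ref{thm} to the responses $\hat h(c\,\cdot)$ shows that networks built on that matrix converge to the TNN built on $c\Delta$. If the limit is to be the TNN built on $\Delta$, the constant must be included. Section A of the Supplemental Materials shows that no choice of $\epsilon_n\to0$ can replace it.
\end{remark}

\begin{remark}[Non-Linearity]\label{rem:sigma}
In \cite{tnn}, the discrete $\sigma$ is described as following the same law as the ambient map $\ts$. Formula \eqref{eq:samp} is that law written in the basis $\bO_i$. Two other readings are covered as well. The proof in \cite{tnn} treats $\sigma$ as a $1$-Lipschitz map that commutes with sampling, and for any such map the last step of our proof is immediate. One may also apply a single scalar function to the ambient coordinates in the TNN and to the stalk coordinates in its discretization. For differential-preserving $\ts$, this coincides with \eqref{eq:samp} by Section B of the Supplemental Materials.
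\end{remark}

\subsection{Discretization in the Time Domain}
The architecture implemented in \cite{tnn} uses finite sums $\sum_{m\ge0}h_me^{m\Delta_n}$ as filters. The response $\sum_mh_me^{-m\lambda}$ tends to $h_0$ as $\lambda\to\infty$, so it is not lowpass unless $h_0=0$. It is always Lipschitz, and it is non-amplifying when $\sum_m|h_m|\le1$. Theorem \ref{thm} therefore applies to these networks too, the limit being the TNN with filters $\sum_mh_me^{m\Delta}$.

\section{Conclusions}\label{sec:concl}
We proved the convergence of discretized TNNs from Bernstein's inequality, Taylor's formula, and linear algebra, together with the eigenbasis that defines the continuous filters. The argument includes the estimation of the tangent spaces and of the transport maps, and it needs neither spectral convergence nor decay of the filters. Condition \eqref{eq:adm} was chosen to keep the proof short. We have not tried to find the smallest scales for which the theorem holds.

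\appendix[Proof of Theorem 1]
Throughout, $n$ is large, and w.h.p.\ means with probability tending to one. Constants in $O(\cdot)$ do not depend on $n$, on the nodes, or on points of $\M$. We first estimate local averages, then apply the estimate to the tangent spaces and to the Laplacian, and finally pass to networks.

\begin{proposition}[Local Averages]\label{prop:avg}
Let $k$ be any kernel, and let $s=s_n\to0$ with $\delta(s)\to0$. Let $g=g_n(x,y)$ be deterministic measurable functions with values in a fixed Euclidean space, such that $g=O(1)$ for $|y-x|\le s$. Then w.h.p., for all $i$,
\begin{multline}\label{eq:avg}
\frac{V}{ns^d}\sum_jk\Big(\frac{|x_j-x_i|}{s}\Big)g(x_i,x_j)\\
=\int_{\mathcal T_{x_i}\M}k(|v|)\,g\big(x_i,\exp_{x_i}(sv)\big)\,\mathrm{d}v+O\big(s^2+\delta(s)\big).
\end{multline}
\end{proposition}
\begin{proof}
We may assume that $g$ is scalar. Bernstein's inequality \cite[Ch.~2]{blm} states that independent centered variables with $|Z_j|\le b$ and total variance at most $\nu$ satisfy
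\[
\mathbb P\Big(\Big|\sum_jZ_j\Big|>t\Big)\le2\exp\Big(-\frac{t^2}{2\nu+2bt/3}\Big).
\]
Given $x_i$, the summands with $j\ne i$ are independent, bounded, and nonzero with probability $O(s^d)$. After centering them we can take $b=O(1)$ and $\nu=O(ns^d)$. For $t=A\,ns^d\delta(s)$ with $A$ a large constant, the bound is at most $2n^{-2}$. The summand $j=i$ is $O(1)=O(t)$. By a union bound over $i$, w.h.p.\ the left side of \eqref{eq:avg} is within $O(\delta(s))$ of
\[
\frac{V}{s^d}\int_\M k\Big(\frac{|y-x_i|}{s}\Big)g(x_i,y)\,\mathrm{d}\mu(y).
\]
Substitute $y=\exp_{x_i}(sv)$ with $|v|\le2$. By \eqref{eq:normal}, the measure $Vs^{-d}\mathrm{d}\mu$ becomes $(1+O(s^2))\,\mathrm{d}v$, and the argument of $k$ becomes $|v|+O(s^2)$. Replacing this argument with $|v|$ changes the bounded integrand by $O(s^2)$, except on a shell of volume $O(s^2)$ around $|v|=1$.
\end{proof}

\begin{proposition}[Tangent Spaces]\label{prop:pca}
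W.h.p., $\hP_i=\bP_{x_i}+O(\eta_n)$ for all $i$.
\end{proposition}
\begin{proof}
Apply Proposition \ref{prop:avg} with kernel $K$, scale $\rho$, and $g=(y-x)(y-x)^T/\rho^2$. We have $g(x,\exp_x(\rho v))=vv^T+O(\rho)$. By symmetry, $\int_{\tmx}K(|v|)vv^T\mathrm{d}v$ is a fixed positive multiple of $\bP_x$. Hence a positive multiple $\bC_i$ of $\mathbf R_i$ equals $\bP_{x_i}+O(\eta_n)$. Among orthogonal projections $\bQ$ of rank $d$, the PCA projection $\hP_i$ maximizes $\tr(\bC_i\bQ)$, so it minimizes $\|\bC_i-\bQ\|_{HS}$. Therefore $\|\hP_i-\bP_{x_i}\|_{HS}\le2\|\bC_i-\bP_{x_i}\|_{HS}$.
\end{proof}

\begin{proposition}[Consistency]\label{prop:cons}
For each smooth signal $\F$, w.h.p.,
\[
\|\Delta_n\samp\F-\samp\Delta\F\|_n=O(r+\eta_n/r^2).
\]
\end{proposition}
\begin{proof}
\emph{Alignment.} For symmetric matrices with $\|\bP-\bQ\|_2<1$, define the smooth functions
\begin{equation}\label{eq:T}
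\bW=\bI-(\bP-\bQ)^2,\qquad\bT(\bP,\bQ)=\bP\,\bW^{-1/2}\bQ.
\end{equation}
Let $w_{i,j}>0$, and take $\bP=\hP_i$, $\bQ=\hP_j$, and $\bA=\bO_i^T\bO_j$. By Proposition \ref{prop:pca}, $\bP-\bQ=O(r+\eta_n)$ is small. Expanding the square and using $\bQ\bO_j=\bO_j$ gives
\[
\bW\bO_j=\bQ\bP\bO_j=\bO_j\bA^T\bA.
\]
Thus $\bA^T\bA$ is positive definite and $\bW^{-1/2}\bO_j=\bO_j(\bA^T\bA)^{-1/2}$. Multiplying by $\bO_i^T$ gives $\bO_{i,j}=\bO_i^T\bW^{-1/2}\bO_j$. Consequently,
\begin{equation}\label{eq:align}
\begin{aligned}
\bO_{i,j}\bO_j^T&=\bO_i^T\bT(\hP_i,\hP_j)\\
&=\bO_i^T\bT(\bP_{x_i},\bP_{x_j})+O(\eta_n),
\end{aligned}
\end{equation}
because $\bT$ is Lipschitz on the compact convex set where $\|\bP\|_2,\|\bQ\|_2\le1$ and $\|\bP-\bQ\|_2\le\frac12$.

\emph{Taylor expansion.} The function
\[
\G(x,y)=\bT(\bP_x,\bP_y)\F(y)-\F(x)
\]
is smooth near the diagonal and vanishes on it. Along $y=\exp_x(tv)$ we have $(\bP_x-\bP_y)^2=t^2\bP'(0)^2+O(t^3)$, so
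\[
\G(x,y)=\bP_x\big(\bI+\tfrac12t^2\bP'(0)^2\big)\F(y)-\F(x)+O(t^3).
\]
At $t=0$ this gives $\G''=\bP\F''+\bP(\bP')^2\F$. Differentiating $\bP^2=\bP$ and $\F=\bP\F$ gives $\bP\bP'\bP=0$ and $\F'=\bP'\F+\bP\F'$. Hence $\bP\bP'\F'=\bP(\bP')^2\F$, and by \eqref{eq:hess},
\[
\G''=\bP\F''+\bP\bP'\F'=\bP(\bP\F')'=\nabla^2_{v,v}\F(x).
\]
Now integrate the second-order Taylor expansion of $\G(x,\exp_x(rv))$ against $k(|v|)$. The linear term is odd and drops out. A quadratic form integrates to $m_2/d$ times its trace. We obtain
\begin{equation}\label{eq:taylor}
\int_{\tmx}\frac{k(|v|)}{m_0}\,\G\big(x,\exp_x(rv)\big)\,\mathrm{d}v=cr^2\Delta\F(x)+O(r^3).
\end{equation}

\emph{Averaging.} By \eqref{eq:adm}, $\rho\le r$ and $\delta(r)\le\delta(\rho)\le r^2$. The error in Proposition \ref{prop:avg} at scale $r$ is therefore $O(r^2)$. Put $N=m_0nr^d/V$. Taking $g=1$ gives $\deg(i)=N(1+O(r^2))$ w.h.p., and hence
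\begin{equation}\label{eq:ndeg}
\ndeg(i)=N^{-1}\big(1+O(r^2)\big).
\end{equation}
The weights $a_{i,j}=s_{i,j}/\ndeg(i)$ sum to one over $j$ and equal $N^{-1}w_{i,j}(1+O(r^2))$. Using \eqref{eq:align}, and then $\G(x_i,x_j)=O(r)$ on edges, we get
\begin{align*}
cr^2(\Delta_n\samp\F)(i)&=\sum_ja_{i,j}\big(\bO_{i,j}\bO_j^T\F(x_j)-\bO_i^T\F(x_i)\big)\\
&=\bO_i^T\sum_ja_{i,j}\G(x_i,x_j)+O(\eta_n)\\
&=\bO_i^T\sum_j\frac{w_{i,j}}{N}\G(x_i,x_j)+O(r^3+\eta_n)\\
&=cr^2\bO_i^T\Delta\F(x_i)+O(r^3+\eta_n).
\end{align*}
The last line is Proposition \ref{prop:avg} with $g=\G/r$, followed by \eqref{eq:taylor}. It remains to divide by $cr^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm}]
Write $\f_n\rightsquigarrow\F$ if $\|\f_n-\samp\F\|_n\to0$ in probability. This relation holds at the input and is preserved by finite sums. By induction on the layers, it suffices to show that it is preserved by filters and by $\sigma$.

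\emph{Filters.} By \eqref{eq:calc} and \eqref{eq:ndeg}, w.h.p.,
\begin{equation}\label{eq:stab}
\|g(-\Delta_n)\|_2\le2\sup|g|\quad\text{for all bounded }g.
\end{equation}
Thus $\h(\Delta_n)(\f_n-\samp\F)$ tends to zero, and we only need to prove that
\[
E_n\F=\h(\Delta_n)\samp\F-\samp\h(\Delta)\F
\]
tends to zero in probability, in the norm $\|\cdot\|_n$, for every signal $\F$.

First let $\Delta\bphi=-\lambda\bphi$. Since $\hat h$ is Lipschitz, $\hat h(t)-\hat h(\lambda)=g(t)(t-\lambda)$ with $g$ bounded. Therefore
\begin{equation}\label{eq:divided}
E_n\bphi=g(-\Delta_n)\big(\samp\Delta\bphi-\Delta_n\samp\bphi\big),
\end{equation}
which tends to zero by \eqref{eq:stab}, Proposition \ref{prop:cons}, and \eqref{eq:adm}.

A general $\F$ is a finite combination of eigenvector fields plus a remainder $\U$ of arbitrarily small norm. On the event \eqref{eq:stab},
\[
\|E_n\U\|_n\le2\|\samp\U\|_n+\|\samp\h(\Delta)\U\|_n.
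\]
Each $x_i$ has law $\mu$ and each $\bO_i^T$ is a contraction, so $\mathbb E\|\samp\mathbf Y\|_n^2\le\|\mathbf Y\|^2$ for every signal $\mathbf Y$. (In particular, changing a signal on a null set almost surely leaves its samples unchanged.) The right side above thus has mean at most $3\|\U\|$. By linearity of $E_n$ and Markov's inequality, for every $\gamma>0$,
\[
\limsup_{n\to\infty}\mathbb P\big(\|E_n\F\|_n>2\gamma\big)\le3\|\U\|/\gamma.
\]
Letting $\|\U\|\to0$ proves the claim.

\emph{Non-linearity.} Let $\f_n\rightsquigarrow\F$. Since $\ts$ is $1$-Lipschitz and $\bO_i^T=\bO_i^T\hP_i$,
\begin{align*}
&|\sigma(\f_n)(i)-(\samp\sigma(\F))(i)|\\
&\quad\le|\bO_i\f_n(i)-\F(x_i)|+|(\hP_i-\bP_{x_i})\ts(\F(x_i))|\\
&\quad\le|\f_n(i)-(\samp\F)(i)|+\|\hP_i-\bP_{x_i}\|_2\,b(x_i),
\end{align*}
where $b=|\F|+|\ts(\F)|$ is square-integrable. The average $\frac1n\sum_ib(x_i)^2$ has a fixed finite mean, so it is bounded in probability. Proposition \ref{prop:pca} now gives $\sigma(\f_n)\rightsquigarrow\sigma(\F)$.
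\end{proof}

\clearpage
\section*{Supplemental Materials}
The two arguments below support Remarks \ref{rem:c} and \ref{rem:sigma}. The proof of Theorem \ref{thm} does not use them.

\subsection*{A. The Constant $c$ Cannot Be Omitted}
Let $\M$ be the unit circle, $k(t)=e^{\pm t}$ on $[0,1]$, and $\eta_n\to0$. Let $\epsilon_n\to0$ be arbitrary. Take one layer, $\ts$ the identity, and $\widetilde h(t)=te^{-t}$. Then $\hat h(\lambda)=(1+\lambda)^{-2}$, and A1--A3 of \cite{tnn} hold. Suppose that \eqref{eq:main} held with $c\Delta_n$ in place of $\Delta_n$ for both fields $\cos\theta\,\partial_\theta$ and $\sin\theta\,\partial_\theta$, which have $\lambda=1$.

By Proposition \ref{prop:pca}, w.h.p.\ we can choose signs so that $\bO_i=\partial_\theta+o(1)$ uniformly. Then $\bO_{i,j}=1$ on edges, and $\h(c\Delta_n)$ is a stochastic matrix. Let $z_i$ be the point $x_i$ viewed as a complex number. It follows that $\xi=\h(c\Delta_n)z-z/4$ satisfies $|\xi_i|\le2$ and $\|\xi\|_n\to0$ in probability.

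Since $|z_i-z_j|^2\le\epsilon_n$ on edges, we have $z^*(\bD-\bS)z\le\frac12\epsilon_nz^*\bD z$. The function $\hat h$ is convex and decreasing, so Jensen's inequality for the spectral measure of $c\mathbf B$ gives $z^*\bD\,\h(c\Delta_n)z\ge\hat h(\frac12)\,z^*\bD z$. Write $D_i=\ndeg(i)$. By Cauchy--Schwarz,
\begin{align*}
\Big(\frac49-\frac14\Big)^2&\le\frac{\sum_iD_i|\xi_i|^2}{\sum_iD_i}\\
&\le2\|\xi\|_n\Big(\frac1n\sum_iD_i^2\Big)^{1/2}\Big(\frac1n\sum_iD_i^{-1}\Big).
\end{align*}

We claim that the product of the last two factors is bounded in probability, which is a contradiction. Put $m=1+nr$. The neighbors of $x_i$ lie in two arcs, and within each arc all nodes are adjacent. Hence $\sum_jw_{i,j}/\deg(j)=O(1)$, i.e., $D_i=O(1/\deg(i))$. As $\deg(i)$ is comparable to one plus a binomial variable with mean of order $nr$, we get $\mathbb ED_i^2=O(m^{-2})$. Moreover, $D_i$ is an average of $1/\deg(j)$ over the neighbors of $x_i$. So $D_i^{-1}$ is at most a constant times the number of samples within $2r$ of $x_i$, and $\mathbb ED_i^{-1}=O(m)$. The claim follows from Markov's inequality.

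\subsection*{B. Entrywise Non-Linearities}
Suppose that $\ts$ applies a scalar function $\psi$ to each coordinate and maps every tangent space into itself. We show that $\psi$ is linear. Applying $\psi$ to the stalk coordinates is then the same as \eqref{eq:samp}.

Let $x^*$ maximize the sum of the coordinates on $\M$. Tangent vectors at $x^*$ have coordinate sum zero, and $\ts(0)$ is one of them, so $\psi(0)=0$. Near any point, after a permutation of the coordinates, the tangent spaces are graphs $\{(u,\bA_xu):u\in\R^d\}$ with $\bA_x$ continuous in $x$. Taking $u$ along a coordinate axis shows that $\psi(\alpha t)=\alpha\psi(t)$ for all $t$ and every entry $\alpha$ of $\bA_x$.

The nonzero numbers $\alpha$ with this property form a multiplicative group. The group contains a negative number, because the columns of $\bA_{x^*}$ sum to $-1$. It also contains an interval. Otherwise the tangent spaces would be locally constant, and a component of $\M$ would be a compact open subset of an affine $d$-plane. The group is therefore $\R\setminus\{0\}$, and $\psi(\alpha)=\alpha\psi(1)$.

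This is the reason for keeping $\bP_x$ in the definition of $\sigma$. With it, Theorem \ref{thm} also covers ReLU and $\tanh$ applied to the ambient coordinates.

\end{document}
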